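# The exact steplength threshold for an infeasible barrier method with bound and linear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Conn, Gould and Toint for non-convex, linearly constrained minimization switches to a second search direction when the primal-dual step is not sufficiently downhill for its merit function. We ask when the switch can be replaced by an increase of the penalty parameter. With dual estimates $\mu X^{-1}e$ and bounded Hessian modifications, this is possible on all problems satisfying their assumptions exactly when the fraction-to-the-boundary parameter $\tau$ is at most $1/2$. Convergence persists for dual estimates in a Euclidean neighbourhood of relative radius $(1-2\tau)/3$. For every $\tau>1/2$, we construct a strictly convex problem on which the iterates converge, from an open set of starting points, to a feasible point that is not critical.

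## 1 Introduction: the problem and the algorithm

### 1.1 The problem

We study barrier methods for

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1.1}$$

where $A$ is $m\times n$, $f$ may be non-convex, and the starting point need not satisfy $Ax=b$.

Conn, Gould and Toint (1996), henceforth CGT, use two directions for this problem. The primal-dual step aims directly at $Ax=b$. When it gives too little descent, a Newton step for a shifted penalty function takes its place. In their Section 3.3 they consider simply raising the penalty parameter instead. They set this aside for fear of a loop in which the parameter diverges while the iterates approach the boundary, but they neither exhibit nor exclude such a loop.

We ask how long the steps may be before the second direction becomes necessary. Suppose that each step is limited by $x_{k+1}\ge(1-\tau)x_k$, and that the dual estimates satisfy $\|X_kz_k-\mu_ke\|\le\delta\mu_k$. For the one-direction algorithm of Section 1.3, under assumptions AS1–AS5 below, we prove the following.

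- If $2\tau+3\delta\le1$, the algorithm is globally convergent (Theorem 6).
- If $\tau>1/2$, the loop occurs on a suitable strictly convex problem, for an open set of starting points. It survives small changes to $A$ (Theorem 11).
- If $\delta\le1/3$, then for every $\tau$ and almost every starting point the infeasibility tends to zero. If the feasible set is also non-degenerate, the algorithm converges from almost every starting point (Theorem 12).

For $\delta=0$ the threshold is therefore exactly $1/2$. CGT suggest $\tau=0.99$ for their two-direction method. The source of the number $1/2$ is simple. Near a degenerate vertex, and after division by the infeasibility, a step of size $\alpha$ is a Newton centring step of size $2\alpha/(1-\alpha)$. Newton's method loses stability when its stepsize exceeds two.

The best known failure of infeasible interior methods is that of Wächter and Biegler (2000); see also Byrd, Marazzi and Nocedal (2004). It uses a nonlinear constraint, and its limit is infeasible. For linear programs, convergence is classically secured by a neighbourhood that ties complementarity to infeasibility (Kojima, Megiddo and Mizuno, 1993) or by a merit function (Gill, Murray, Ponceleón and Saunders, 1995). Haeser, Hinder and Ye (2021) relate the same tie to the boundedness of multipliers. Our method has no such tie, since $\mu$ may stay fixed while the infeasibility tends to zero.

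The closest techniques come from affine scaling, a feasible method without a centring term. For linear programs it converges when $\tau\le2/3$ (Tsuchiya and Muramatsu, 1995), and its dual estimates can oscillate beyond that value (Hall and Vanderbei, 1993). Mascarenhas (1997) found a non-optimal limit for $\tau=0.999$, and Terlaky and Tsuchiya (1999) extended this to $\tau$ above about $0.91$. From these papers we borrow the local Karmarkar potential, the view of the iteration as Newton's method on a cross-section of a cone, and the use of an oscillation of period two. To our knowledge, the threshold $1/2$ for the present method and the stabilized construction of Section 3 are new.

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $X$, $Z$, $W$ for the diagonal matrices formed from $x$, $z$, $w$. The assumptions are those of CGT.

**AS1.** $f$ is twice continuously differentiable on $\mathbf R^n$.

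**AS2.** For each $\mu>0$, $f(x)-\mu\sum_i\log x_i$ has a finite infimum over $x>0$.

**AS3.** $\nabla f$ and $\nabla^2f$ are bounded over $x>0$.

**AS4.** $A$ has rank $m$.

**AS5.** $Ax_\odot=b$ for some $x_\odot>0$.

### 1.2 The search direction and the merit function

Let $g_k=\nabla f(x_k)$ and $r_k=Ax_k-b$. Let $G_k=B_k+X_k^{-1}Z_k$, where $B_k$ stands for the Hessian of $f$, possibly modified. The primal-dual step is defined by

$$G_k\Delta x_k+A^Ty_{k+1}=-g_k+\mu_kX_k^{-1}e,\qquad A\Delta x_k=-r_k, \tag{1.2}$$

$$z_k+\Delta z_k=\mu_kX_k^{-1}e-X_k^{-1}Z_k\Delta x_k. \tag{1.3}$$

If $\alpha_k$ is the stepsize, then $r_k=\xi_kr_0$, where $\xi_0=1$ and $\xi_{k+1}=(1-\alpha_k)\xi_k$. The merit function of CGT is

$$\phi(x,\xi,\mu,\rho)=f(x)+\tfrac12\rho(1+\xi)^2-\mu\sum_i\log x_i .$$

Its slope along $(\Delta x_k,-\xi_k)$ is

$$\Psi_k(\rho)=\langle g_k-\mu_kX_k^{-1}e,\Delta x_k\rangle-\rho\xi_k(1+\xi_k)
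=-\langle\Delta x_k,G_k\Delta x_k\rangle+\xi_k\langle r_0,y_{k+1}\rangle-\rho\xi_k(1+\xi_k). \tag{1.4}$$

### 1.3 The algorithm

**Step 0.** Choose $x_0>0$ and $\mu_0,\rho_{-1}>0$. Choose constants $\tau,\sigma\in(0,1)$, $\delta\in[0,1)$, $\eta\in(0,\frac12]$, $\kappa_B\ge\lambda>0$ and $\kappa_T>0$. Set $z_0=\mu_0X_0^{-1}e$, $\xi_0=1$ and $k=0$.

**Step 1.** Choose a symmetric $B_k$ with $\|B_k\|\le\kappa_B$ such that $\langle h,G_kh\rangle\ge\lambda\|h\|^2$ whenever $Ah=0$. Solve (1.2) and (1.3).

**Step 2.** Let $\rho_k$ be the least $\rho\ge\max[\rho_{k-1},\langle r_0,y_{k+1}\rangle]$ for which

$$\Psi_k(\rho)\le-\tfrac12\lambda(\|\Delta x_k\|^2+\xi_k^2). \tag{1.5}$$

**Step 3.** Let $\bar\alpha_k$ be the largest $\alpha\le1$ with $x_k+\alpha\Delta x_k\ge(1-\tau)x_k$. Let $\alpha_k$ be the first of $\bar\alpha_k,\bar\alpha_k/2,\dots$ for which

$$\phi(x_k+\alpha\Delta x_k,(1-\alpha)\xi_k,\mu_k,\rho_k)\le\phi(x_k,\xi_k,\mu_k,\rho_k)+\eta\alpha\Psi_k(\rho_k). \tag{1.6}$$

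Set $x_{k+1}=x_k+\alpha_k\Delta x_k$ and $\xi_{k+1}=(1-\alpha_k)\xi_k$.

**Step 4.** If $\|X_{k+1}(z_k+\Delta z_k)-\mu_ke\|\le\delta\mu_k$, set $z_k^+=z_k+\Delta z_k$. Otherwise set $z_k^+=\mu_kX_{k+1}^{-1}e$.

**Step 5.** Call the iteration *$\mu$-critical* if

$$\|g_{k+1}+A^Ty_{k+1}-z_k^+\|\le\kappa_T\mu_k\quad\text{and}\quad\xi_{k+1}\le\kappa_T\mu_k. \tag{1.7}$$

In that case set $(\mu_{k+1},z_{k+1})=\sigma(\mu_k,z_k^+)$, and otherwise set $(\mu_{k+1},z_{k+1})=(\mu_k,z_k^+)$. Increase $k$ and return to Step 1.

### 1.4 Comments on the algorithm

1. If $\kappa_B$ is large enough, AS3 allows $B_k=\nabla^2f(x_k)+(\|\nabla^2f(x_k)\|+\lambda)I$ whenever the exact Hessian is unsuitable. Unlike CGT, we do not permit modifications that grow with $\|X_k^{-1}Z_k\|$.

2. Step 2 replaces the switch of direction. The bound $\rho\ge\langle r_0,y_{k+1}\rangle$ comes from CGT's condition (1.45). The step is well defined, because $\Psi_k(\rho)\to-\infty$ as $\rho\to\infty$ if $\xi_k>0$, while (1.5) is automatic if $\xi_k=0$.

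3. Step 4 is a tighter safeguard than that of CGT. For $\delta=0$ it gives the primal method of their Section 3.4. Step 5 uses a preassigned sequence of barrier parameters, as in their Section 3.1.

### 1.5 Properties of the algorithm

Define

$$w_k=X_kz_k/\mu_k,\qquad p_k=X_k^{-1}\Delta x_k,\qquad \hat g_k=(g_k+B_k\Delta x_k)/\mu_k,\qquad \hat y_k=y_{k+1}/\mu_k .$$

We drop the iteration index when no confusion can arise, and $x_i$ then denotes a component. Steps 4 and 5 ensure that $\|w-e\|\le\delta$. The first equation of (1.2) becomes

$$(z+\Delta z)/\mu=X^{-1}(e-Wp)=\hat g+A^T\hat y. \tag{1.8}$$

We use one result from the literature.

**Lemma 1** (Dikin, 1974; Stewart, 1989; Todd, 1990). *If $A$ has full row rank, there is a constant $\chi$ such that $\|(ADA^T)^{-1}AD\|\le\chi$ for every positive definite diagonal matrix $D$.*

**Lemma 2.** *Suppose that AS1, AS3 and AS4 hold and that $\mu_k=\mu$ for all large $k$. Then $\Delta x_k$ and $\hat g_k$ are bounded.*

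**Proof.** Let $D=I+X^{-1}Z$ and $u=\mu D^{-1}X^{-1}e$. Then $u_i=\mu x_i/(x_i^2+\mu w_i)$ is bounded. By Lemma 1, so is

$$d=u-D^{-1}A^T(AD^{-1}A^T)^{-1}(Au+r).$$

We have $Ad=-r$, and $Dd-\mu X^{-1}e$ lies in the range of $A^T$. Hence $h=\Delta x-d$ satisfies $Ah=0$, and $Gh+(B-I)d+g$ lies in the range of $A^T$. Taking the inner product with $h$ gives $\lambda\|h\|\le\|(B-I)d+g\|$. □

## 2 Global convergence for steps of at most one half

The difficulty is that the merit function does not keep the iterates away from the boundary when $\rho_k$ may diverge. We show that the steplength restriction does so by itself.

In Lemmas 3–5 we assume AS1–AS5 and that $\mu_k=\mu$ for all large $k$. Constants do not depend on $k$, and estimates are meant for large $k$. We write

$$\xi_*=\lim_k\xi_k,\qquad t_k=\xi_k-\xi_*,\qquad b_*=b+\xi_*r_0,$$

so that $Ax_k=b_*+t_kr_0$.

**Lemma 3.** *Let $\delta\le1/3$ and $\tau\in(0,1)$. There is an index set $J$ such that $[x_k]_i=O(t_k)$ for $i\in J$, while $[x_k]_i$ is bounded away from zero for $i\notin J$.*

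**Proof.** Suppose first that $\xi_*>0$. Then $\alpha_k\le(t_k-t_{k+1})/\xi_*$. By Lemma 2, $x_k$ converges to some $x_\infty$, with $\|x_k-x_\infty\|=O(t_k)$. We take $J$ to index the zero components of $x_\infty$.

Suppose now that $\xi_*=0$. Put $D=X^2W^{-1}$, $M=ADA^T$ and $\Pi=W^{-1}XA^TM^{-1}AX$. Eliminating $\hat y$ from (1.8) by means of $AXp=-r$, and using $Ax+r=b+2\xi r_0$, we obtain

$$p=e+(I-\Pi)(W^{-1}e-e)-W^{-1}X\left[\hat g+A^TM^{-1}(b-AD\hat g)\right]-2\xi X^{-1}DA^TM^{-1}r_0. \tag{2.1}$$

The matrix $\Pi$ is an orthogonal projector for the inner product $\langle\cdot,W\cdot\rangle$. Each component of the second term is therefore at most $\delta/(1-\delta)\le\frac12$ in modulus. By Lemma 1, component $i$ of the last term is $O(\xi/x_i)$.

We claim that $M^{-1}b$ is bounded. If not, take a subsequence on which its norm tends to infinity and each $[x_k]_i$ converges in $[0,\infty]$. Let $S$ index the nonzero limits, and let $A_S$ consist of the corresponding columns. Since $A_S[x_k]_S\to b$, we have $b=Av$ for a fixed $v$ supported on $S$. Then $M^{-1}b=M^{-1}AD(WX^{-2}v)$ is bounded on the subsequence by Lemma 1, a contradiction.

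The bracket in (2.1) is thus bounded, and $p_i\ge\frac12-O(x_i)-O(\xi/x_i)$. Hence there are $c,C>0$ such that

$$p_i\ge0\quad\text{whenever}\quad C\xi\le x_i\le c.$$

Take $k$ so large that $C\xi_k\le(1-\tau)c$. If $[x_k]_i\ge C\xi_k$, then

$$[x_{k+1}]_i\ge\min\left[[x_k]_i,(1-\tau)c\right]\ge C\xi_{k+1}.$$

By induction, this component stays bounded away from zero. Every other component satisfies $[x_k]_i<C\xi_k$ for all large $k$. □

**Lemma 4.** *If $2\tau+3\delta\le1$, the set $J$ of Lemma 3 is empty.*

**Proof.** Suppose that it is not. Then $t_k>0$ for all $k$. All sums in this proof are over $J$. We show that $V_k=\sum\log([x_k]_i/t_k)$, which is bounded above, tends to infinity.

Let $\mathcal N_J$ be the projection of the nullspace of $A$ onto the coordinates in $J$. Each $u\in\mathcal N_J$ extends to a null vector $h$ with $\|h\|=O(\|u\|)$. For $i\notin J$, the quantity $(1-w_ip_i)/x_i$ is bounded by Lemmas 2 and 3. The inner product of (1.8) with $h$ therefore gives

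$$\sum(1-w_ip_i)\frac{u_i}{x_i}=O(\|u\|)\qquad(u\in\mathcal N_J). \tag{2.2}$$

Since $[x_k]_J\to0$ and $Ax_k\to b_*$, there is an $\bar x$ with $A\bar x=b_*$ and $\bar x_J=0$. We apply (2.2) to two vectors.

The point $x^\circ=(1-\xi_*)x_\odot+\xi_*x_0$ is positive and satisfies $Ax^\circ=b_*$. Taking $u=[x^\circ-\bar x]_J>0$ and recalling that $x_J=O(t)$, we find that

$$\max_{i\in J}w_ip_i\ge1-O(t). \tag{2.3}$$

Next define $\theta=1-t_{k+1}/t_k=\alpha\xi/t\in[\alpha,1)$, and

$$\kappa=\frac{\alpha}{\alpha+\theta},\qquad\beta=\frac{\alpha+\theta}{1-\theta},\qquad q_i=\kappa p_i+1-\kappa\quad(i\in J).$$

The vector $x_{k+1}-\bar x-(1-\theta)(x_k-\bar x)$ is in the nullspace of $A$, and its components in $J$ are $(\alpha+\theta)x_iq_i$. So we may take $u_i=x_iq_i$ in (2.2). After multiplication by $\kappa\le1$, this reads

$$\sum q_i=\sum w_iq_i^2-(1-\kappa)\sum(w_i-1)q_i+O(t\|q\|).$$

Consequently

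$$\sum q_i\ge(1-\delta)\|q\|^2-(\delta+O(t))\|q\|. \tag{2.4}$$

In particular $q$ is bounded. Also, (2.3) gives $\max_iq_i\ge1/(1+\delta)-O(t)\ge\frac12$. Finally, $1+\beta q_i=(1+\alpha p_i)/(1-\theta)$, so that

$$V_{k+1}-V_k=\sum\log(1+\beta q_i).$$

We distinguish two cases. If $q\ge0$, then $V_{k+1}-V_k\ge\log(1+\theta/2)\ge\theta/3$.

If some $q_i<0$, then $1-\tau\le1+\alpha p_i<1-\theta$, and hence $\alpha\le\theta<\tau$. With $c=\tau/(1-\tau)\le1$, we deduce that

$$\beta\le2c\qquad\text{and}\qquad\frac{\beta}{1+\beta q_i}=\frac{\alpha+\theta}{1+\alpha p_i}\le2c\quad\text{for all }i\in J.$$

We have $\log(1+s)\ge s-s^2/(2+2s)$ for $-1<s\le0$, and $\log(1+s)\ge s-s^2/(2+s)$ for $s\ge0$. Therefore

$$\frac{\log(1+\beta q_i)}{\beta}\ge q_i-\frac{c\,q_i^2}{1+c\max[q_i,0]}.$$

The right-hand side is at least $q_i-cq_i^2$. For the largest $q_i$, it exceeds that value by at least $c^2/12$. Now $1-c\ge1-2\tau\ge3\delta$ and $\|q\|\ge\frac12$, so (2.4) yields

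$$\frac{V_{k+1}-V_k}{\beta}\ge2\delta\|q\|^2-\delta\|q\|+\frac{c^2}{12}-O(t)\ge\frac{c^2}{24}.$$

In both cases $V_{k+1}-V_k\ge c^2\theta_k/24$. Since $t_k\to0$, we have $\sum_k\theta_k=\infty$. Thus $V_k\to\infty$, which is the required contradiction. □

**Lemma 5.** *It is impossible for all components of $x_k$ to be bounded away from zero.*

**Proof.** Suppose that they are. Then $G_k$ is bounded, and so is $y_{k+1}$, by (1.8) and AS4. Split $\Delta x_k$ into a null vector of $A$ and an orthogonal part, which is $O(\xi_k)$. This gives

$$\langle\Delta x_k,G_k\Delta x_k\rangle\ge\tfrac12\lambda(\|\Delta x_k\|^2+\xi_k^2)-O(\xi_k^2).$$

By (1.4), condition (1.5) then holds for all $\rho$ above a fixed constant. The non-decreasing sequence $\rho_k$ is therefore bounded.

The stepsizes $\bar\alpha_k$ are bounded away from zero. The Hessian of $\phi$ is bounded on the segments searched in Step 3. By (1.5) and Taylor's theorem, (1.6) holds for all $\alpha\le\bar\alpha_k$ below a fixed positive constant. Hence $\alpha_k$ is bounded away from zero, and each step reduces $\phi$ by at least a fixed multiple of $\|\Delta x_k\|^2+\xi_k^2$. The changes of $\rho$ increase $\phi$ by at most $2\sum_k(\rho_{k+1}-\rho_k)<\infty$ in total. By AS2, $\Delta x_k\to0$ and $\xi_k\to0$.

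It follows from (1.3) that $z_k+\Delta z_k-z_k^+\to0$, whichever choice is made in Step 4. By (1.8), $z_k+\Delta z_k=g_k+B_k\Delta x_k+A^Ty_{k+1}$. Thus (1.7) holds for all large $k$, although $\mu_k$ was assumed to be eventually constant. □

**Theorem 6.** *Suppose that AS1–AS5 hold and that $2\tau+3\delta\le1$. For every $x_0>0$, the algorithm has infinitely many $\mu$-critical iterations, and along them*

$$X_{k+1}z_k^+\to0,\qquad g_{k+1}+A^Ty_{k+1}-z_k^+\to0,\qquad Ax_{k+1}-b\to0 .$$

**Proof.** If there were finitely many, $\mu_k$ would be eventually constant, and Lemmas 3 and 4 would contradict Lemma 5. Hence $\mu_k\to0$. The limits follow from Step 4 and (1.7). □

## 3 Failure for longer steps

Throughout this section $\tau\in(\frac12,1)$ is fixed. We shall trap an over-relaxed Newton iteration in a compact subset of an unbounded polyhedron, and then take the cone over that polyhedron.

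### 3.1 A scale-free iteration

A *system* is a finite list of affine functions $s_i$ on $\mathbf R^d$, whose gradients span $\mathbf R^d$, together with weights $\nu_i>0$. Where all the $s_i$ are positive, the Newton direction $N(u)$ for $-\sum\nu_i\log s_i$ is determined by

$$\sum_i\nu_i(1-q_i)\frac{\nabla s_i}{s_i}=0,\qquad q_i=\frac{\langle\nabla s_i,N\rangle}{s_i}. \tag{3.1}$$

When $\min_iq_i<0$, we define

$$\beta(u)=\frac{2\tau}{1-\tau-2\min_iq_i},\qquad\Phi(u)=u+\beta(u)N(u). \tag{3.2}$$

Equivalently, $\beta(u)$ is the largest $\beta$ such that $1+\beta q_i\ge\gamma(\beta)$ for all $i$, where

$$\gamma(\beta)=(1-\tau)(1+\beta/2).$$

The hypothesis $\tau>\frac12$ says that $\gamma(2)<1$. We may therefore fix $\bar\beta\in(2,\frac{12}5)$ and $\bar\gamma$ such that

$$\gamma(\bar\beta)<\bar\gamma<\frac{1-a}{1+a},\qquad\text{where}\quad a=\sqrt{\frac{\bar\beta-2}{\bar\beta+2}}. \tag{3.3}$$

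We also fix an even integer $L$ with $\bar\gamma^{1-L}>24L^2+4$. Indices $j$ are taken modulo $L$. A positive sequence $\pi=(\pi_0,\dots,\pi_{L-1})$ is *admissible* if

$$R_j(\pi):=\pi_{j+1}/\pi_j>\bar\gamma\quad\text{for all }j.$$

The construction has four ingredients. The first is a cycle that is stable when the stepsizes are prescribed. The second is a variable that makes the polyhedron unbounded. The third is a set of functions that impose the prescribed stepsizes through (3.2). The last is a variable that stops those functions from destabilizing the cycle.

### 3.2 A stable cycle with prescribed stepsizes

**Lemma 7.** *There are numbers $\beta_j\in(2,\frac{12}5)$ with $\gamma_j:=\gamma(\beta_j)<\bar\gamma$, a system on $\mathbf R^{L-1}$ with Newton direction $N^0$, and affinely independent points $v_0,\dots,v_{L-1}$, such that*

*(i) $v_{j+1}=v_j+\beta_jN^0(v_j)$;*

*(ii) $T_j=I+\beta_j(N^0)'(v_j)$ is diagonal and $\|T_j\|<1$;*

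*(iii) the values of each function of the system at $v_0,\dots,v_{L-1}$ form an admissible sequence.*

**Proof.** On the line, the functions $1\pm v$ with unit weights give $N(v)=-v(1-v^2)/(1+v^2)$. The map $v\mapsto v+\bar\beta N(v)$ exchanges $a$ and $-a$. Its derivative at these points is $-1+8a^2/(1-a^4)$, which lies in $(-1,1)$ because $a^2<1/11$.

Choose *distinct* numbers $\bar v_j$ close to $(-1)^ja$, and set $\beta_j=(\bar v_{j+1}-\bar v_j)/N(\bar v_j)$. Then $\beta_j$ is close to $\bar\beta$, so that $\beta_j\in(2,\frac{12}5)$, $\gamma_j<\bar\gamma$ and $|1+\beta_jN'(\bar v_j)|<1$. By (3.3), the sequences $(c\pm\bar v_j)_j$ are admissible for every $c\ge1$.

Keep the $\beta_j$ fixed, and add $L$ functions $c_l-v$, where $c_l>1$, with small weights $\epsilon_l$. Call the new direction $N_\epsilon$. The cyclic equations $v_{j+1}=v_j+\beta_jN_\epsilon(v_j)$ have a nonsingular Jacobian at $\epsilon=0$, because the product of the multipliers is not one. They thus have a smooth solution $v(\epsilon)\in\mathbf R^L$ with $v(0)=\bar v$.

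By (3.1), $\partial N_\epsilon(\bar v_j)/\partial\epsilon_l$ at $\epsilon=0$ is a nonzero factor depending only on $j$, multiplied by

$$\frac1{c_l-\bar v_j}+\frac{N(\bar v_j)}{(c_l-\bar v_j)^2}.$$

As functions of $c_l$, these $L$ expressions have distinct poles and so are linearly independent. We can therefore choose $c_1,\dots,c_L$ to make $v'(0)$ nonsingular. The cycles $v(\epsilon)$ for small $\epsilon>0$ then fill an open subset of $\mathbf R^L$. Select $L-1$ of them that form a basis of $\mathbf R^L$ together with $e$.

Assign each of the corresponding one-dimensional systems to its own coordinate of $\mathbf R^{L-1}$. The combined Newton direction acts coordinatewise, and (i)–(iii) hold if the weights were small enough. The basis property is the affine independence of the $v_j$. □

Every sequence $\pi$ is now interpolated by a unique affine function $\ell_\pi$, with $\ell_\pi(v_j)=\pi_j$.

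### 3.3 Adjoining a variable

For an admissible $\pi$, define the scalars $F_j$ and the vectors $\Gamma_j\in\mathbf R^{L-1}$ by

$$F_j(\pi)=\frac{1+\beta_j-R_j(\pi)}{\pi_j},\qquad
\Gamma_j(\pi)=\frac{\left[(2R_j(\pi)-1-\beta_j)I-T_j\right]\nabla\ell_\pi}{\pi_j^2}.$$

**Lemma 8.** *(i) Let $\lambda_j\in[\frac32,4]$ and $\iota\in\{1,2\}$. Every vector of $\mathbf R^L$ is a positive combination of vectors $\big((R_j(\pi)-\lambda_j)/\pi_j^\iota\big)_j$ with $\pi$ admissible.*

*(ii) The vectors $(F_j(\pi),\Gamma_j(\pi))_j$, with $\pi$ admissible, span $(\mathbf R\times\mathbf R^{L-1})^L$.*

**Proof.** (i) Otherwise there is a $\psi$ with $\max_j|\psi_j|=1$ such that

$$\sum_j\psi_j\frac{R_j(\pi)-\lambda_j}{\pi_j^\iota}\ge0$$

for all admissible $\pi$. By continuity, this remains true when some ratios equal $\bar\gamma$.

Fix $i$ and take $\pi_{i+l}=\bar\gamma^{\,l-L}$ for $l=1,\dots,L$. Then $\pi_i=1$, all $\pi_j\ge1$, $R_i=\bar\gamma^{1-L}$, and the other ratios equal $\bar\gamma$. Hence

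$$\psi_i\ge-\frac{4L}{\bar\gamma^{1-L}-4}>-\frac1{6L}.$$

As this holds for every $i$, some $\psi_j$ equals one, and so $\sum_j\psi_j(\lambda_j-1)>\frac12-3L/(6L)=0$. The choice $\pi=e$ gives the opposite inequality.

(ii) Suppose that $\sum_j[\psi_jF_j(\pi)+\langle d_j,\Gamma_j(\pi)\rangle]=0$ on the open set of admissible sequences. This is then an identity between Laurent polynomials in $\pi$, and only term $j$ contains negative powers of $\pi_j$.

Write $d_j=\sum_ld_{jl}v_l$ with $\sum_ld_{jl}=0$, so that $\langle d_j,\nabla\ell_\pi\rangle=\sum_ld_{jl}\pi_l$. The coefficient of $\pi_j^{-3}$ is $2\pi_{j+1}\sum_{l\ne j}d_{jl}\pi_l$, whence $d_j=0$. The coefficient of $\pi_j^{-2}$ is then $-\psi_j\pi_{j+1}$, whence $\psi_j=0$. □

A *family* is a finite list of triples $(\pi,\nu,c)$, with $\pi$ admissible, $\nu>0$ and $c\neq0$. Each triple gives a function $s=\ell_\pi(v)+c\zeta$ of $v$ and a new scalar $\zeta$, with weight $\nu$. Let $\hat N(v,\zeta)$ solve

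$$\sum\nu c\left[\frac1s-\frac{\langle\nabla\ell_\pi,N^0(v)\rangle+c\hat N}{s^2}\right]=0, \tag{3.4}$$

where the sum is over the family. This is the $\zeta$-component of (3.1) when the $v$-component of the direction is held at $N^0(v)$. Put $\Lambda_j(v,\zeta)=\zeta+\beta_j\hat N(v,\zeta)$.

**Lemma 9.** *Let $m_j\in[0,1)$ be given. There are families, depending on $\epsilon>0$, such that for all $j$ we have $\hat N(v_j,0)=0$ and, as $\epsilon\to0$,*

$$\partial_\zeta\Lambda_j(v_j,0)\to m_j,\qquad\nabla_v\Lambda_j(v_j,0)\to\varphi_j$$

*for some vectors $\varphi_j$. We may either require all coefficients $c$ to be positive, or prescribe the $\varphi_j$ arbitrarily.*

**Proof.** By Lemma 7(i), $\langle\nabla\ell_\pi,N^0(v_j)\rangle=(\pi_{j+1}-\pi_j)/\beta_j$. Hence $\hat N(v_j,0)=0$ if and only if

$$\sum\nu c\,F_j(\pi)=0. \tag{3.5}$$

When this holds, differentiating (3.4) at $(v_j,0)$ gives

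$$\partial_\zeta\Lambda_j=\frac1{M_j}\sum\nu c^2\,\frac{2R_j(\pi)-1-\beta_j}{\pi_j^2},\qquad
\nabla_v\Lambda_j=\frac1{M_j}\sum\nu c\,\Gamma_j(\pi),\qquad M_j=\sum\frac{\nu c^2}{\pi_j^2}. \tag{3.6}$$

Apply Lemma 8(i) with $\iota=2$ and $\lambda_j=(1+\beta_j+m_j)/2$. It gives a nonempty family, with all $c=1$, for which the first expression in (3.6) equals $m_j$ for every $j$. Let $M_j^0>0$ be its values of $M_j$.

We now append triples of the form $(\pi,|\omega|/\epsilon,\epsilon\operatorname{sign}\omega)$, with $\omega\ne0$. Such a triple has $\nu c=\omega$ and $\nu c^2=\epsilon|\omega|$. As $\epsilon\to0$, the appended triples therefore do not affect the limits of $M_j$ and of the first expression in (3.6).

By Lemma 8(i) with $\iota=1$ and $\lambda_j=1+\beta_j$, we can satisfy (3.5) for all $j$ using only positive $\omega$. If both signs are allowed, Lemma 8(ii) lets us satisfy (3.5) together with $\sum\nu c\,\Gamma_j(\pi)=M_j^0\varphi_j$. □

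### 3.4 The trap

**Lemma 10.** *There is a system with integer weights and rational coefficients, all of whose functions are strictly increasing in one common variable, with the following property. For some $\epsilon_0\in(0,\frac1{200})$ and some nonempty compact set $\mathcal U$, on which all $s_i>0$ and $\min_iq_i<0$, we have $\Phi(\mathcal U)\subset\operatorname{int}\mathcal U$ and, throughout $\mathcal U$,*

$$\frac12+2\epsilon_0<\frac{\beta}{2+\beta}<\frac6{11},\qquad
\frac{\sum\nu_iq_i^2}{\sum\nu_i}<\epsilon_0,\qquad
\frac{\left|\sum\nu_i\log(1+\beta q_i)\right|}{\sum\nu_i}<\epsilon_0. \tag{3.7}$$

**Proof.** The variables are $u=(v,\zeta_1,\zeta_2)$. For each $j$, let $\pi^j$ be a positive sequence with ratio $\gamma_j$ at index $j$ and ratio $\gamma_j^{-1/(L-1)}>1$ at all other indices. We take four groups of functions:

(a) those of Lemma 7;

(b) a family in $\zeta_1$ from Lemma 9, with $m_j=0$ and all $c>0$;

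(c) a family in $\zeta_2$ from Lemma 9, with $m_j=\gamma_j$ and $\varphi_j=-(T_j-\gamma_jI)\nabla\ell_{\pi^j}$;

(d) the $L$ *blocking functions* $s^j(u)=\ell_{\pi^j}(v)+\zeta_2$.

We first use the decoupled direction

$$N(u)=\big(N^0(v),\hat N_1(v,\zeta_1),\hat N_2(v,\zeta_2)\big),$$

where $\hat N_1$ and $\hat N_2$ belong to groups (b) and (c). We define $\beta$ and $\Phi$ by (3.2), taking the minimum over all four groups.

*The cycle.* The points $u_j=(v_j,0,0)$ satisfy $u_{j+1}=u_j+\beta_jN(u_j)$. At $u_j$, the number $1+\beta_jq_i$ is thus $s_i(u_{j+1})/s_i(u_j)$. This equals $\gamma_j$ for $s^j$ and exceeds $\bar\gamma$ for every other function. So $s^j$ alone attains the minimum in (3.2), $\beta(u_j)=\beta_j$, and $\Phi(u_j)=u_{j+1}$.

*Stability.* Near $u_j$, the stepsize is the smooth solution of

$$s^j(u+\beta N(u))-\gamma(\beta)s^j(u)=0. \tag{3.8}$$

At $(u_j,\beta_j)$, the derivative of the left-hand side with respect to $\beta$ is $-\tau\pi^j_j/\beta_j\ne0$. Its derivative with respect to $\zeta_1$ is zero. As $\epsilon\to0$, its derivatives with respect to $v$ and $\zeta_2$ tend to

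$$(T_j-\gamma_jI)\nabla\ell_{\pi^j}+\varphi_j=0\qquad\text{and}\qquad m_j-\gamma_j=0,$$

by the choices in (c). Hence $\nabla\beta(u_j)\to0$. The Jacobian $\Phi'(u_j)$ therefore tends to a block lower triangular matrix with diagonal blocks $T_j$, $0$ and $\gamma_j$.

Fix $\epsilon$ so small that $\Phi'(u_{L-1})\cdots\Phi'(u_0)$ has spectral radius less than one. In norms adapted to the cycle, there are then arbitrarily small closed balls around the $u_j$, each mapped into the interior of the next. Let $\mathcal U$ be their union. Since $2<\beta_j<\frac{12}5$, we can choose the balls and $\epsilon_0$ so that all functions are positive, $\min_i q_i<0$, and the first condition of (3.7) holds on $\mathcal U$. These properties and the inclusion $\Phi(\mathcal U)\subset\operatorname{int}\mathcal U$ survive uniformly small perturbations.

*Coupling.* Multiply the weights of groups (b) and (c) by $\epsilon_1>0$, and give group (d) weights $\epsilon_1^2$. Divide the two $\zeta$-components of (3.1) by $\epsilon_1$. At $\epsilon_1=0$, the resulting linear equations are block triangular and nonsingular, and their solution is the decoupled direction. For small $\epsilon_1$, the true Newton direction is thus uniformly close to it on $\mathcal U$. Fix such an $\epsilon_1$.

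*Final adjustments.* Add the constant function $1$ with a large weight. It has $q=0$, so it changes neither $N$ nor $\beta$, and it secures the last two conditions of (3.7). Add a small positive multiple of $\zeta_1$ to each function that does not yet involve $\zeta_1$. Then approximate all coefficients and weights by rationals, and multiply the weights by a common denominator. □

### 3.5 The example

**Theorem 11.** *For every $\tau\in(\frac12,1)$, there are an integer matrix $\bar A$, a neighbourhood $\mathcal A$ of $\bar A$, and a nonempty open cone $\mathcal C$ of positive vectors, with the following properties. If $A\in\mathcal A$ and $b=0$, then AS4 and AS5 hold. Let $f$ satisfy AS1, and let the other parameters of Step 0 be arbitrary. Then, for all sufficiently small $x_0\in\mathcal C$, every run of the algorithm satisfies:*

*(i) $\mu_k=\mu_0$ and $\alpha_k=\bar\alpha_k$ for all $k$;*

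*(ii) $0<\xi_k\le2^{-k}$ and $\|x_k\|=O(2^{-k})$;*

*(iii) $\rho_k\to\infty$, and $\Psi_k(\rho_{k-1})>0$ for all large $k$.*

*In particular, the strictly convex function $f(x)=\sum_i\sqrt{1+(x_i-1)^2}$ satisfies AS1–AS3, and the limit $x=0$ is not a first-order critical point of (1.1) for this $f$.*

**Proof.** Let $S:\mathbf R^d\to\mathbf R^n$ list the functions of Lemma 10, each repeated as often as its weight. Its linear part $E$ is injective and rational. Let $\bar A$ be an integer matrix of full row rank whose nullspace is the range of $E$. One column of $E$ is positive. Hence AS4 and AS5 hold for $b=0$ and all $A$ near $\bar A$.

Fix $u_0\in\mathcal U$. Let $\mathcal C$ consist of the points $x_0=t\hat x$, with $t>0$ and $\hat x$ in a small open ball around $S(u_0)$. With $P_A$ the orthogonal projector onto the nullspace of $A$, put

$$\tilde S(u)=\hat x+P_AE(u-u_0).$$

If the ball and $\mathcal A$ are small, $\tilde S$ is close to $S$. Its components, with unit weights, then form a system for which $\Phi(\mathcal U)\subset\operatorname{int}\mathcal U$ and (3.7) hold with uniform margins. Below, $q$, $\beta$ and $\Phi$ refer to this system.

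We show by induction that, for small $t$,

$$x_k=t\xi_k\tilde S(u_k)\ \text{ with }u_k\in\mathcal U,\qquad z_k=\mu X_k^{-1}e,\qquad\mu_k=\mu:=\mu_0.$$

The $O(\cdot)$ terms that follow are uniform in $k$.

*The direction.* Let $\Pi$ be the orthogonal projector onto the range of $XA^T$. Equation (3.1) says that $q=(I-\Pi)e$, and so $\sum q_i=\|q\|^2$. From (1.8) with $W=I$, and from $AXp=-Ax$, we obtain

$$p=2q-e-(I-\Pi)X(g+BXp)/\mu,\qquad\text{whence}\qquad p=2q-e+O(t\xi). \tag{3.9}$$

Therefore

$$\bar\alpha=\frac{\tau}{1-2\min_i q_i}+O(t\xi)=\frac{\beta}{2+\beta}+O(t\xi),\qquad
\frac{1+\bar\alpha p_i}{1-\bar\alpha}=1+\beta q_i+O(t\xi). \tag{3.10}$$

Suppose that $\bar\alpha$ is accepted. Then $x_{k+1}/(t\xi_{k+1})$ lies in the range of $\tilde S$, because $Ax_{k+1}=\xi_{k+1}Ax_0$. By (3.10), it equals $\tilde S(u_{k+1})$ with $u_{k+1}=\Phi(u_k)+O(t)\in\mathcal U$.

*The linesearch.* Put $Q=\|q\|^2/n<\epsilon_0$ and $P_k=\rho_k\xi_k/(\mu n)$. Since $\xi r_0=Ax$, equations (1.8), (1.4) and (3.9) give

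$$\frac{\xi\langle r_0,y_{k+1}\rangle}{\mu n}=2-2Q+O(t\xi),\qquad
\frac{\Psi_k(\rho)}{\mu n}=1-2Q-\frac{\rho\xi(1+\xi)}{\mu n}+O(t\xi). \tag{3.11}$$

Step 2 thus ensures that $P_k\ge2-2\epsilon_0-O(t)$. By (3.7) and (3.10), the change in $\phi/(\mu n)$ produced by the step $\bar\alpha$ is at most

$$-\log(1-\bar\alpha)+\epsilon_0-P_k\bar\alpha\left(1+\xi-\tfrac12\bar\alpha\xi\right)+O(t).$$

Because $\eta\le\frac12$, we have $(1-\eta)(1+\xi)-\frac12\bar\alpha\xi\ge1-\eta$. The left-hand side of (1.6) minus its right-hand side, divided by $\mu n$, is therefore at most

$$-\log(1-\bar\alpha)-\bar\alpha\left[P_k(1-\eta)+\eta\right]+2\epsilon_0+O(t)
\le-\log(1-\bar\alpha)-\tfrac32\bar\alpha+4\epsilon_0+O(t).$$

The convex function $-\log(1-\alpha)-\frac32\alpha$ is below $-0.029$ at both ends of $[\frac12,\frac6{11}]$, and $4\epsilon_0<0.02$. So $\bar\alpha$ is accepted.

*Steps 4 and 5.* By (1.8), $\langle x_\odot,z+\Delta z\rangle=\mu\langle x_\odot,\hat g\rangle$ is bounded. By (3.9), $\sum_i(1-p_i)\ge n$, so some component of $z+\Delta z$ is at least $\mu/\|x\|$. For small $t$, another component must be negative. Step 4 therefore selects $z_k^+=\mu X_{k+1}^{-1}e$. Moreover,

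$$\langle x_\odot,g_{k+1}+A^Ty_{k+1}-z_k^+\rangle=\langle x_\odot,g_{k+1}\rangle-\mu\langle x_\odot,X_{k+1}^{-1}e\rangle$$

tends to $-\infty$ as $t\to0$, uniformly in $k$. Hence (1.7) fails. This completes the induction and proves (i) and (ii).

*The penalty parameter.* Since $P_k\ge1$, we have $\rho_k\to\infty$. The value $\rho_k$ is the largest of $\rho_{k-1}$, $\langle r_0,y_{k+1}\rangle$, and the least solution of (1.5). By (3.11), as $k\to\infty$,

$$P_k\le\max\left[\tfrac12P_{k-1},\,2+o(1),\,1+o(1)\right],$$

and so $\limsup P_k\le2$. Consequently

$$\frac{\rho_{k-1}\xi_k}{\mu n}=(1-\alpha_{k-1})P_{k-1}\le1-4\epsilon_0+o(1).$$

Then (3.11) gives $\Psi_k(\rho_{k-1})/(\mu n)\ge2\epsilon_0-o(1)$, which proves (iii).

Finally, the displayed function $f$ grows linearly and has bounded first and second derivatives, so AS1–AS3 hold. Its gradient at the origin is $-e/\sqrt2$, so $x_\odot$ is a feasible descent direction there. □

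## 4 Further comments

### 4.1 The loop does not depend on our safeguards

By Theorem 11(iii), every late direction is uphill for the previous penalty parameter. The increases of $\rho_k$ are thus forced, exactly as in the loop that CGT feared.

The vector $z_k+\Delta z_k$ has a negative component at every iteration of the example. It is therefore also rejected by Step 4 of CGT, and $\mu X_{k+1}^{-1}e$ is among the replacements that their step allows.

### 4.2 The role of degeneracy

The limit in Theorem 11 is feasible and degenerate. Neither property can be avoided if the failure is to occur on an open set of starting points and $\delta\le1/3$. The first marks a difference from the nonlinear example of Wächter and Biegler (2000).

**Theorem 12.** *Suppose that AS1–AS5 hold, $\delta\le1/3$ and $\tau\in(0,1)$. There is a finite union $\mathcal E$ of proper affine subspaces, depending only on $A$ and $b$, such that $\xi_k\to0$ whenever $x_0\notin\mathcal E$. Suppose in addition that, at every feasible point, the columns of $A$ belonging to the positive components have rank $m$. Then the conclusion of Theorem 6 holds whenever $x_0\notin\mathcal E$.*

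**Proof.** Let $\mathcal E$ be the set of $x_0$ for which, for some index set $F$, either

- $\operatorname{rank}A_F=m-1$ and $r_0\in\operatorname{range}A_F$, or
- $\operatorname{rank}A_F\le m-2$ and $r_0\in\operatorname{range}(A_F,b)$.

Take $x_0\notin\mathcal E$. Both claims are immediate if there are infinitely many $\mu$-critical iterations, so suppose that there are not. By Lemmas 3 and 5, the set $J$ is nonempty. Let $F$ be its complement. Then $b_*$ lies in the cone generated by the columns of $A_F$, because this cone is closed. Also $A_F^T\hat y_k$ is bounded, by (1.8).

If $A_F$ had rank $m$, then $\hat y_k$ would be bounded. Equation (1.8) would give $w_ip_i=1-O(x_i)>0$ for $i\in J$, and these components could not tend to zero. Hence $\operatorname{rank}A_F<m$.

Suppose that $\xi_*>0$. Since $b+\xi_*r_0\in\operatorname{range}A_F$ and $x_0\notin\mathcal E$, the rank is $m-1$. There is then a vector $\bar y$ with $A_F^T\bar y=0$ and $\langle\bar y,r_0\rangle=1$. Put $c=A^T\bar y\neq0$. The positive point $x^\circ=(1-\xi_*)x_\odot+\xi_*x_0$ satisfies $\langle c,x^\circ\rangle=\langle\bar y,b_*\rangle=0$. So $c$ has a negative component, whose index must lie in $J$.

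We have $\hat y_k=\omega_k\bar y+O(1)$ for some scalars $\omega_k$, and therefore

$$w_ip_i=1-\omega_kc_ix_i+O(x_i)\qquad(i\in J).$$

Substituting in $\langle c,\Delta x_k\rangle=-\xi_k$ gives $\omega_k\sum_{i\in J}c_i^2x_i^2/w_i=\xi_k+O(t_k)$. Thus $\omega_k>0$ for large $k$. A component with $c_i<0$ then has $p_i>0$ and cannot tend to zero. This contradiction shows that $\xi_*=0$, which is the first claim.

It follows that $b=b_*$ is a non-negative combination of the columns of $A_F$, whose rank is less than $m$. The additional hypothesis excludes this, and the second claim follows. □

## 5 Conclusion

With primal dual estimates $\mu X^{-1}e$ and bounded Hessian modifications, the second search direction of Conn, Gould and Toint can be replaced by the penalty update of Step 2, on all problems satisfying AS1–AS5, if and only if $\tau\le1/2$. Convexity plays no part in the threshold: the positive result does not need it, and the counterexample has it.

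Some questions remain. For $\delta>0$, we have not decided the range $(1-3\delta)/2<\tau\le1/2$. Our results do not cover the truncated dual step used in CGT's numerical experiments. Finally, the example of Section 3 is an existence result with many variables. We have not estimated its size, and we make no claim about how often the loop arises in practice.

## References

R. H. Byrd, M. Marazzi and J. Nocedal. On the convergence of Newton iterations to non-stationary points. *Mathematical Programming*, **99**, 127–148, 2004.

A. R. Conn, N. I. M. Gould and Ph. L. Toint. A primal-dual algorithm for minimizing a non-convex function subject to bound and linear equality constraints. Report 96/9, Department of Mathematics, FUNDP, Namur, 1996.

I. I. Dikin. On the convergence of an iterative process (in Russian). *Upravlyaemye Sistemy*, **12**, 54–60, 1974.

P. E. Gill, W. Murray, D. B. Ponceleón and M. A. Saunders. Primal-dual methods for linear programming. *Mathematical Programming*, **70**, 251–277, 1995.

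G. Haeser, O. Hinder and Y. Ye. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. *Mathematical Programming*, **186**, 257–288, 2021.

L. A. Hall and R. J. Vanderbei. Two-thirds is sharp for affine scaling. *Operations Research Letters*, **13**, 197–201, 1993.

M. Kojima, N. Megiddo and S. Mizuno. A primal-dual infeasible-interior-point algorithm for linear programming. *Mathematical Programming*, **61**, 263–280, 1993.

W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM Journal on Optimization*, **7**, 34–46, 1997.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, **112**, 189–193, 1989.

T. Terlaky and T. Tsuchiya. A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm. *Applied Mathematics and Optimization*, **40**, 287–314, 1999.

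M. J. Todd. A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, **38**, 1006–1018, 1990.

T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM Journal on Optimization*, **5**, 525–551, 1995.

A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming*, **88**, 565–574, 2000.
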